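# PSEUDO-TRANSIENT CONTINUATION AND IMPASSE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of pseudo-transient continuation for index-1 differential-algebraic equations requires the constraint Jacobian to stay nonsingular along the trajectory. We ask what the iteration does when the trajectory instead ends at a generic fold of the constraint. We consider smooth finite-dimensional problems, exact undamped steps, and the switched evolution relaxation time step. Past the fold the iteration is chaotic, and it is occasionally thrown out along the null line of the constraint Jacobian.

Suppose that, from almost every point of this line, Newton's method for the frozen constraint either returns nondegenerately to the fold or converges to one of finitely many regular roots, the latter on a set of positive measure. We prove that if the initial time step $\delta_0$ is drawn uniformly from $(0,\epsilon)$, the outcome has a limit law as $\epsilon\to0$. The delay at the fold, in steps, is $\delta_0^{-1/3}$ times a Weibull variable of shape $3/2$. Independently, each root is selected with probability proportional to the measure $ds/s^2$ of its Newton basin on the null line. Without the hypothesis on Newton's method we obtain corresponding lower bounds. In a two-variable example, half of all small time steps lead to a steady state that the parabolized system never approaches.

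**Key words.** pseudo-transient continuation, differential-algebraic equations, impasse points, Newton's method, expanding maps, limit laws

**AMS subject classifications.** 65H10, 65L80, 34A09, 37D20

**1. Introduction.** Pseudo-transient continuation (Ψtc) computes a steady state by following a transient toward it. Its attraction, when there are several steady states, is that the dynamics choose among them. The initial time step should affect only the cost of the computation, provided that it is small. We show that this principle can fail for a differential-algebraic equation (DAE), and that the failure obeys an explicit statistical law.

**1.1. Regular DAE Dynamics.** Let $x=(u,v)\in\mathbb R^{N_1}\times\mathbb R^{N_2}$ and $F=(f,g)$. Let $D=\operatorname{diag}(V,0)$, with $V$ constant and nonsingular. For the DAE

$$Vu'=-f(u,v),\qquad 0=g(u,v),\qquad x(0)=x_0, \tag{1.1}$$

Ψtc with the switched evolution relaxation (SER) rule [13] is

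$$x_{n+1}=x_n-(\delta_n^{-1}D+F'(x_n))^{-1}F(x_n),\qquad \delta_n=\frac{h}{\|F(x_n)\|},\qquad h=\delta_0\|F(x_0)\|. \tag{1.2}$$

We use the Euclidean norm.

Kelley and Keyes [11] analyzed this iteration for ordinary differential equations. Coffey, Kelley, and Keyes [4] treated (1.1), and gave evidence that retaining the constraint can be more efficient than parabolizing it, that is, adding a time derivative to it. Fowler and Kelley [8] allowed nonsmooth $F$. Both DAE theories assume a solution that exists for all time and has index one throughout.

**1.2. Impasse Points.** A solution of (1.1) may reach a fold of the constraint in finite time and cease to exist. Such *impasse points* persist under perturbation of the problem and are familiar in circuit theory [3, 14]. The iteration (1.2), which only solves a linear system at each step, need not stop there. Indeed, Ψtc has been proposed for power system models whose integration fails near singularities [17]. We know of no analysis of where it goes.

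The following heuristic indicates the answer. About $n$ steps past the fold, the critical constraint resembles $z^2+\lambda=0$ with $\lambda\approx nh$. Newton's method for this equation doubles the angle $\phi$ defined by $z=\sqrt\lambda\cot\phi$ (see [16]). If the angle is equidistributed, a near-zero pivot throws the iterate into $[s,s+ds]$ with probability about $\sqrt{nh}\,ds/(2\pi s^2)$ per step. Jumps of order one should therefore appear after about $h^{-1/3}$ steps.

Several lines of earlier work are related. Newton's method near singular and nearly singular roots is studied in [6, 10, 15]. Passage through a fold is analyzed for singularly perturbed equations in [12] and for an explicit Euler discretization in [2]; there the departure from the fold is not chaotic. Closest in spirit is the work of Breban, Nusse, and Ott [1], who sweep a map through a saddle-node located on a fractal basin boundary and find sensitive dependence on the sweep rate. In our setting the numerical method itself creates the chaos, at any generic fold.

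Limit laws for rare visits of chaotic maps to small sets are known [5], including nonstationary versions [9], and we borrow the idea of conditioning on short expanded curves from Dolgopyat [7]. Here the fast map is singular and coupled to the slow variables, and the only randomness is in $\delta_0$, so we give a direct proof.

We state and prove the limit law in § 2 and work out three examples in § 3.

**2. Ψtc at an Impasse Point.** We assume that the trajectory ends at a generic fold.

ASSUMPTION 2.1.

1. *$F$ is $C^\infty$ and $g(x_0)=0$.*
2. *The solution of (1.1) exists, with $g_v$ nonsingular, for $0\le t<t^\dagger<\infty$, and tends to $x^\dagger=(u^\dagger,v^\dagger)$ as $t\to t^\dagger$.*
3. *$g_v(x^\dagger)$ has corank one, with right and left null vectors $\xi,\psi$ such that, at $x^\dagger$,*
$$\psi^Tg_{vv}(\xi,\xi)=2,\qquad -\psi^Tg_uV^{-1}f=\|F\|.$$
4. *$F(u^\dagger,v)\ne0$ for all $v$.*

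Part 3 is a normalization of the usual requirement that both left sides be nonzero. Their signs then agree, because the trajectory runs into the fold.

Complete $\psi^T$ to a nonsingular matrix, and let $y$ be the product of the added rows with $g$. At $x^\dagger$, the derivative $y_v$ has full rank and kernel $\mathbb R\xi$. The Morse lemma with parameter $u$, applied to $\psi^Tg$ on $y=0$, gives smooth coordinates $(u,z,y)$ near $x^\dagger=(u^\dagger,0,0)$ in which

$$\psi^Tg=z^2+\ell(u)+\chi(x)\cdot y,\qquad \ell(u^\dagger)=0,\qquad \frac{\partial x}{\partial z}(x^\dagger)=(0,\xi). \tag{2.1}$$

We choose the sign of $\xi$ so that the trajectory arrives with $z>0$. Let $n^\dagger$ be the first index for which $x_n$ is in this coordinate neighborhood and $\ell(u_n)>0$, so that the constraint has no nearby solution.

Let $\mathcal N$ be the Newton map of $g(u^\dagger,\cdot)$, and put $\gamma_k(s)=\mathcal N^k(v^\dagger+s\xi)$. Fix finitely many roots $v^1,\dots,v^M$ of $g(u^\dagger,\cdot)$ that are regular, meaning that $g_v$ is nonsingular there. Define subsets of $\mathbb R\setminus\{0\}$ as follows.

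- For $1\le j\le M$, $B_j$ is the set of $s$ with $\gamma_k(s)\to v^j$.
- $B_0$ is the set of $s$ that *return nondegenerately*: $\gamma_k(s)\to v^\dagger$, $\gamma_k'(s)\ne0$ for all $k$, and the directions of $\gamma_k(s)-v^\dagger$ and $\gamma_k'(s)$ approach the line $\mathbb R\xi$.
- $E$ is the complement of $B_0$.

Write $\mu(S)=\int_S s^{-2}\,ds$.

Fix $R>0$ so small that Newton's method converges to $v^j$ from the ball of radius $2R$ about it, for each $j$. Let $n^\ddagger$ be the first index after $n^\dagger$ at which $x_n$ is within $R$ of some $(u^\dagger,v^j)$. We then say that the iteration *lands at $v^j$* with *delay* $\tau=h^{1/3}(n^\ddagger-n^\dagger)$.

The *lower density* of a set $\mathcal S$ of initial time steps is $\underline d(\mathcal S)=\liminf_{\epsilon\to0}|\mathcal S\cap(0,\epsilon)|/\epsilon$. We call it the *density* when the limit exists.

THEOREM 2.1. *Let Assumption 2.1 hold. Then $\mu(E)<\infty$. For $1\le j\le M$ and $0\le\tau_1<\tau_2<\infty$,*

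$$\underline d\{\text{(1.2) lands at }v^j,\ \tau_1<\tau<\tau_2\}\ \ge\ \mu(B_j)\int_{\tau_1}^{\tau_2}\frac{\sqrt t}{2\pi}\exp\Big(-\frac{\mu(E)}{3\pi}t^{3/2}\Big)dt, \tag{2.2}$$

$$\underline d\{\text{(1.2) is defined and does not land through step }n^\dagger+\tau_2h^{-1/3}\}\ \ge\ \exp\Big(-\frac{\mu(E)}{3\pi}\tau_2^{3/2}\Big). \tag{2.3}$$

*If $B_0,\dots,B_M$ cover almost all of $\mathbb R$, these densities exist and equality holds. If in addition $\mu(E)>0$, the time steps that land at $v^j$ have density $\mu(B_j)/\mu(E)$.*

The ratios $\mu(B_j)/\mu(E)$ are unchanged by rescaling $\xi$. Once the fold point is given, they therefore do not depend on $f$ or $V$.

COROLLARY 2.2. *Let Assumption 2.1 hold and $\mu(B_j)>0$. Suppose that the solution of the DAE from $(u^\dagger,v^j)$ exists for all $t\ge0$, with $g_v$ nonsingular, and tends to $x_j^*$. For any neighborhood of $x_j^*$, the time steps for which (1.2) lands at $v^j$ and later enters that neighborhood have lower density at least $\mu(B_j)/\mu(E)$.*

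If $N_2=1$, the null line is the whole $v$-axis, so $\mu(B_j)>0$ always. Every regular root of a scalar constraint, however distant, is then selected by a positive proportion of small time steps.

We first study the iteration near the fold, then its arrival there, and finally its statistics. Positive constants $c,C,K$ are independent of $h$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $o(1)$ refers to $h\to0$.

**2.1. Local Analysis.** A subscript $+$ denotes the next iterate. The symbol $[a,b,\dots]$ denotes a linear combination of the components of $a,b,\dots$ with smooth coefficients, so identities containing it may be differentiated.

Let $b(u)$ be the value of $-\ell'(u)V^{-1}f/\|F\|$ at $(u,0,0)$. Then $b(u^\dagger)=1$. Put

$$\lambda=\ell(u)+hb(u).$$

Let $(\Delta u,\zeta,\upsilon)$ be the image of the step $\Delta x$ under the differential of the coordinate map. The constraint rows of (1.2) say that

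$$\upsilon=-y,\qquad z^2+\ell+2z\zeta+\ell'\Delta u+y\cdot\chi'\Delta x=0.$$

The other rows give $\Delta u=h(U_0+U_1\zeta)$, with $U_0,U_1$ smooth in $(x,h)$ and $U_0=-V^{-1}f/\|F\|+[y,h]$. Eliminating $\Delta u$, we obtain

$$\hat z:=z+\zeta=\frac{z^2-\lambda+P}{2z+Q},\qquad P=[y,h][z,y,h],\qquad Q=[y,h], \tag{2.4}$$

where $P,Q$ depend only on $(x,h)$. The step exists exactly when $2z+Q\ne0$. For small $\zeta$, Taylor's theorem gives

$$z_+=\hat z+[\zeta,y,h]^2,\qquad y_+=[\zeta,y,h]^2,\qquad \ell_+=\lambda+h[z,\zeta,y,h]. \tag{2.5}$$

At $h=0$ and $u=u^\dagger$ these formulas describe $\mathcal N$, and they recover the halving of the error known from [6, 15]. Suppose that a point and a nonzero tangent vector satisfy $0<|z|\le\rho$, $|y|\le c|z|$, and $|y'|\le c|z'|$, with $c,\rho$ small. Then $z_+/z$ and $z_+'/z'$ equal $1/2+O(c+\rho)$, and

$$|y_+|\le Cz_+^2,\qquad |y_+'|\le C|z_+z_+'|. \tag{2.6}$$

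These conditions are therefore invariant, and $s\in B_0$ exactly when some $(\gamma_k(s),\gamma_k'(s))$ satisfies them. Hence $B_0$ is open and contains $\{0<|s|\le\rho/2\}$. In particular $\mu(E)<\infty$.

For $\lambda>0$ define

$$z+i\sqrt\lambda=me^{i\phi}\quad(0<\phi<\pi),\qquad \nu=h/\lambda,$$

$$W=(z+i\sqrt\lambda)^2+P+i\sqrt\lambda\,Q,\qquad \theta=\arg W\in\mathbb R/2\pi\mathbb Z.$$

By (2.4),

$$\hat z=\sqrt\lambda\cot\theta,\qquad \hat m:=(\hat z^2+\lambda)^{1/2}=\frac{\sqrt\lambda}{|\sin\theta|},\qquad |2z+Q|=\frac{|W|}{\hat m}. \tag{2.7}$$

Throughout, $u$ is within $\rho$ of $u^\dagger$. The *funnel* is the set of states with $m\le\rho$, $0<\nu\le\rho$, and $|y|\le C_1m^2$. For a tangent vector $(\dot x,\dot h)$ at such a state, put $q=|\dot\phi|/\sin\phi$. The *cone* consists of the vectors with

$$\frac{|\dot u|}{\lambda}+\frac{|\dot h|}{h}\le(\sin\phi)^{1/4}q,\qquad |\dot y|\le C_1m^2q. \tag{2.8}$$

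The *narrow cone* is obtained by multiplying both right sides by $0.9$. We fix $C_1$ large and then $\rho$ small.

LEMMA 2.3. *For a state in the funnel and a vector in the cone,*

$$\theta=2\phi+O(\sqrt\lambda),\qquad \dot\theta=2\dot\phi\,(1+O(m)). \tag{2.9}$$

*If also $\hat m\le3\rho/4$ and $h\hat m^{5/4}\le\rho\lambda^{9/8}$, then the next state is in the funnel, $m_+=\hat m(1+O(\rho))$, the image vector is in the narrow cone, and*

$$\theta_+=2\theta+O(\sqrt\lambda+\nu|\sin\theta|),\qquad \dot\theta_+=2\dot\theta\,(1+O(\hat m+\nu)). \tag{2.10}$$

*Proof.* From (2.8) and $m^2\dot\phi=z\dot\lambda/(2\sqrt\lambda)-\sqrt\lambda\,\dot z$ we get

$$|\dot z|\le Cmq,\qquad |\dot\lambda|\le C\lambda q,\qquad |\dot h|\le hq,\qquad|\dot y|\le C_1m^2q.$$

Since $P=O(m^3)$ and $Q=O(m^2)$, the number

$$\frac{W}{(z+i\sqrt\lambda)^2}-1=\frac{(P+i\sqrt\lambda Q)(z-i\sqrt\lambda)^2}{m^4}$$

has real part $O(m)$ and imaginary part $O(\sqrt\lambda)$. Differentiation multiplies these bounds by at most $Cq$. As $\sqrt\lambda\,q=m|\dot\phi|$, this proves (2.9).

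It follows that $|\sin\theta|\le(2+Cm)\sin\phi$. Hence $m\le3\hat m$ and $q\le2\hat q$, where $\hat q=|\dot\theta/\sin\theta|$. By (2.7), $|\zeta|\le4\hat m$ and $|\dot\zeta|\le C\hat m\hat q$. Now (2.5) gives

$$z_+-\hat z=O(\hat m^2),\qquad y_+=O(\hat m^2),\qquad \lambda_+/\lambda-1=\nu(b+O(\hat m)), \tag{2.11}$$

and the derivatives of the three left sides are $O(\hat m^2\hat q)$, $O(\hat m^2\hat q)$, and $O(\nu\hat q)$. The constants for $y_+$ and $\dot y_+$ do not depend on $C_1$ once $m$ is small enough in terms of $C_1$, because only $|y|\le m$ and $|\dot y|\le mq$ are used in (2.5).

Thus $(z_++i\sqrt{\lambda_+})/(\hat z+i\sqrt\lambda)-1$ has real part $O(\hat m+\nu)$ and imaginary part $O(\sqrt\lambda+\nu|\sin\theta|)$. Differentiation costs a factor $C\hat q$. Consequently,

$$\phi_+=\theta+O(\sqrt\lambda+\nu|\sin\theta|)\pmod\pi,\qquad \dot\phi_+=\dot\theta(1+O(\hat m+\nu)).$$

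Both $m_+/\hat m$ and $q_+/\hat q$ are $1+O(\rho)$. For large $C_1$, the new state is therefore in the funnel and the second narrow cone condition holds. For the first,

$$\frac{|\dot u_+|}{\lambda_+}+\frac{|\dot h|}{h}\le(1+C\nu)(\sin\phi)^{-3/4}|\dot\phi|+C\nu\hat m\hat q\le(2^{-1/4}+C\rho)(\sin\phi_+)^{1/4}q_+.$$

The last step uses $\sin\phi_+\le(2+C\rho)\sin\phi$, $|\dot\phi_+|\ge(2-C\rho)|\dot\phi|$, and $h\hat m^{5/4}\le\rho\lambda^{9/8}$. Since $2^{-1/4}<0.9$, the vector is in the narrow cone. Applying (2.9) at the new state gives (2.10). □

If $\theta$ is within $0.1$ of $0$, then (2.9) gives $\hat m\le0.55m$. Together with (2.7), this shows that for small $\eta$,

$$|\theta-\pi|\ge\eta\quad\Longrightarrow\quad \hat m\le\max(0.55m,\ C\sqrt\lambda/\eta). \tag{2.12}$$

Large jumps therefore occur only near $\theta=\pi$.

LEMMA 2.4. *Let $S'\subset\mathbb R\setminus\{0\}$ be compact. Consider funnel states with $u=u^\dagger+o(1)$, $ch^{4/5}\le\lambda\le Ch^{2/3}$, $|\theta-\pi|\le1$, and $s=\hat z\in S'$. Then*

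$$x_+=(u^\dagger,v^\dagger+s\xi)+o(1).$$

*If $S'\subset B_0$, there is a fixed $k$ such that $k+1$ steps return the state to the funnel and map the cone into the narrow cone. This* excursion *changes $\lambda$ by $O(h)$, multiplies $|\dot\theta|$ by a factor $\asymp1$, and ends with $\theta=O(\sqrt\lambda)$.*

*Proof.* Here $\sin\phi\asymp1$, so $m\asymp\sqrt\lambda$. Hence $\zeta=s+o(1)$, $\upsilon=o(1)$, and $\Delta u=O(h)$, which proves the first claim. For a cone vector, (2.7)–(2.9) give

$$|\dot s|\asymp|\dot\theta|/\sqrt\lambda,\qquad |\dot x|\le C\lambda|\dot s|,\qquad |\dot u|/\lambda+|\dot h|/h\le C\sqrt\lambda\,|\dot s|.$$

Therefore $\dot x_+=\dot s\,((0,\xi)+o(1))$.

Choose $k$ so that $(\gamma_k,\gamma_k')$ satisfies (2.6) and $|z|\le\rho/2$ on $S'$. Where $g_v$ is nonsingular and $F\ne0$, the step is smooth in $(x,h)$ near $h=0$. At $h=0$ it fixes $u$ and applies Newton's method in $v$. So after $k$ further steps,

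$$v=\gamma_k(s)+o(1),\qquad \dot v=\dot s\,(\gamma_k'(s)+o(1)),\qquad |\dot u|/\lambda+|\dot h|/h\le C(\sqrt\lambda+\nu)|\dot s|,$$

and $u$ has moved by $O(h)$. At this point $m\asymp1$, $\sin\phi\asymp\sqrt\lambda$, and $q=(1+o(1))|\dot z|/m\asymp|\dot s|$. Since $\sqrt\lambda+\nu=o(\lambda^{1/8})$, the first narrow cone condition holds. The conditions on $y$ and $\dot y$ follow from (2.6), and the claims about $\theta$ follow from (2.9). □

**2.2. Arrival at the Fold.** We must show that varying $\delta_0$ actually moves the angle. Put $\sigma^\dagger=\int_0^{t^\dagger}\|F(x(t))\|\,dt$ and $\alpha=-\sigma^\dagger/h$. A dot now denotes $d/d\alpha$ unless stated otherwise, so $\dot h=h^2/\sigma^\dagger$. The *crossing index* is the first index at which the iterate is near $x^\dagger$ and $\lambda>0$.

LEMMA 2.5. *For small $h$ the crossing index exists. It is constant on consecutive $\alpha$-intervals of length $1+o(1)$, which we call* periods. *On each period, renumber the iterates so that the crossing index is $0$.*

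*Fix a large $n_0$ and $\epsilon>0$. Each period with $h$ small contains intervals, each of length at least $c$ and of total length at least $1-\epsilon$, on which:*

1. *$n^\dagger\in\{0,1,2\}$, and $x_n=x^\dagger+o(1)$ for $0\le n\le n_0$;*
2. *$x_{n_0}$ is in the funnel, with $m=O(\sqrt h)$ and $n_0-1\le\lambda/h\le n_0+2$;*
3. *$(\dot x_{n_0},\dot h)$ is in the narrow cone, $0.2\le\dot\phi_{n_0}\le C$, and $\|\ddot x_{n_0}\|\le h^{-K}$.*

*Proof.* We treat three phases in turn.

*The regular phase.* Consider a compact arc of a nonstationary solution on which $g_v$ is nonsingular. Near it $(u,g)$ are local coordinates and $\Delta x=[g,h]$. If $G(u)$ is the value of $-V^{-1}f/\|F\|$ on $g=0$, then

$$u_+=u+hG(u)+h[g,h],\qquad g_+=[g,h]^2. \tag{2.13}$$

For small initial $g$ this gives $g_n=O(h^2+2^{-n}|g_0|)$. By Gronwall's inequality, $u_n$ follows the solution of $du/d\sigma=G(u)$ at $\sigma=nh$, with error $O(h)$ plus a multiple of the initial error. Products of the Jacobians of (2.13) with respect to the state are bounded.

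For the consistent initial value $x_0$, differentiation of (2.13) gives $\partial_hg_n=O(h)$. It also shows that $d_n=h\,\partial_hu_n$ satisfies

$$d_+=d+hG'(u)d+hG(u)+O(h^2),\qquad d_0=0.$$

The limiting differential equation has the solution $\sigma G(u(\sigma))$. Hence $d_n=nhG(u_n)+O(h)$.

Stop at the step where the exact trajectory passes $z=\kappa$, for a small fixed $\kappa$. There $w:=z^2+\ell$ and $y$ are $O(h^2)$. Moreover $\dot u,\dot y=O(h)$, $\dot\lambda=h(1+O(\kappa))$, and $-Ch/\kappa\le\dot z<0$.

*The singular phase.* While $\lambda\le0$, we claim that $0<z\le2\kappa$, $y=O(h)$, and

$$-C\kappa h\le w\le(1/3+C\kappa)h.$$

Under these hypotheses $\omega:=z^2+\lambda=w+hb$ satisfies $\omega\asymp h$ and $\omega\le z^2$. By (2.4) and (2.5),

$$\zeta=-\frac{\omega}{2z}(1+O(z)),\qquad (1/2-Cz)z\le z_+\le z,\qquad w_+=\zeta^2+O(hz).$$

Since $\zeta^2\le\omega/4+O(hz)$, the bounds on $w$ persist. Also $y_+=O(h)$, with a constant independent of the assumed one. This proves the claim.

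Each step increases $\lambda$ by $h(1+O(\kappa))$. The phase thus lasts $O(\kappa^2/h)$ steps and moves $u$ by $O(\kappa^2)$. Since $z^2\asymp h+|\lambda|$, we have $\sum h/z_n=O(\kappa)$.

For an arbitrary tangent vector, differentiation of (2.4) and (2.5) gives

$$\begin{aligned}
\dot z_+&=(-\zeta/z+O(z))\dot z-\dot\lambda/(2z)+O(|\dot y|+|\dot u|+|\dot h|),\\
\dot y_+&=O(z|\dot z|+z|\dot y|+|\dot u|+|\dot h|),\\
\dot u_+-\dot u&=O(h|\dot z|+h|\dot y|+h|\dot u|/z+|\dot h|).
\end{aligned}$$

For a suitable $C'$, the quantity $Y=|\dot z|+C'|\dot y|$ satisfies $Y_+\le\frac34Y+C(|\dot u|+|\dot h|)/z$. If $\bar U$ is the maximum of $|\dot u|$ between steps $j$ and $n$, summation gives

$$Y_n\le(3/4)^{n-j}Y_j+C(\bar U+|\dot h|)/z_n,\qquad |\dot u_n-\dot u_j|\le C(hY_j+\kappa\bar U+\kappa|\dot h|/h).$$

Products of Jacobians are therefore bounded by a power of $1/h$. For the $\alpha$-derivative we obtain $\dot\lambda=h(1+O(\kappa))$, $\dot z=O(h/z)$, and $\dot u,\dot y=O(h)$. Hence

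$$\dot z_+=(-\zeta/z)\dot z-\frac{h}{2z}(1+O(\kappa)),$$

so $\dot z$ remains negative.

At the crossing, $z_0^2\le w_0+hb$, and $z_0\ge(1/2-C\kappa)z_{-1}$ with $z_{-1}^2\ge(1-C\kappa)h$. Put $Z_k=z_k/\sqrt h$ and $p=\lambda_0/h$. Since $\kappa$ is arbitrary, the iterate at the crossing tends to $x^\dagger$, and

$$\tfrac12-o(1)\le Z_0\le\tfrac2{\sqrt3}+o(1),\qquad -C\le\dot Z_0\le o(1),\qquad \dot p=1+o(1).$$

Both $\lambda_{-1}$ and $\lambda_0$ increase with $\alpha$. The crossing index is therefore constant while $p$ runs from $0$ to $1+o(1)$. These intervals are the periods.

*The crossing.* For boundedly many further steps, as long as the $Z_k$ stay away from zero, (2.4) and (2.5) give $y,\dot y,\dot u=O(h)$ and

$$\frac{\lambda_k}{h}=p+k,\qquad Z_{k+1}=\frac12\Big(Z_k-\frac{p+k}{Z_k}\Big),$$

up to errors that are $o(1)$ together with their derivatives. We omit these errors, since the final inequalities below are strict.

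We have $|Z_1|\le3/4$ and $-\dot Z_1\ge1/(2Z_0)$. Therefore

$$\dot\phi_1=\frac{\sqrt{1+p}}{Z_1^2+1+p}\Big(-\dot Z_1+\frac{Z_1}{2(1+p)}\Big)\ge\frac{\sqrt2}{2+9/16}\Big(\frac3{8Z_0}+\frac{Z_0}8\Big)\ge\frac{4\sqrt6}{41}>0.22.$$

For $k\ge1$ we have $\cot\phi_{k+1}=a\cot2\phi_k$, where $a^2=(p+k)/(p+k+1)\in[1/2,1)$ and $0<\dot a/a\le1/4$. If $\dot\phi_k\ge0.22$, then

$$\dot\phi_{k+1}=\frac{a\,\big(2\dot\phi_k-(\dot a/a)\sin2\phi_k\cos2\phi_k\big)}{\sin^22\phi_k+a^2\cos^22\phi_k}\ge\frac{2\dot\phi_k-1/8}{\sqrt2}>0.22.$$

The same formulas bound $\dot\phi_k$ above.

For $k=1,\dots,n_0-1$, successively remove the parameters with $|\phi_k-\pi/2|<\epsilon'$. Each removal takes at most one interval, of length at most $10\epsilon'$, from each remaining component. Finally discard components shorter than $\epsilon'$. The total loss is $O(2^{n_0}\epsilon')$, which is less than $\epsilon/2$ for small $\epsilon'$.

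On what remains, the first narrow cone condition holds at steps $n_0-1$ and $n_0$, because $|\dot u|/\lambda\le C/n_0$ with $C$ independent of $n_0$ and $\epsilon'$. The conditions on $y,\dot y$ hold at step $n_0-1$ with some constant in place of $C_1$. Since $m=O(\sqrt h)$, the observation after (2.11) gives the required constants at step $n_0$.

In all three phases, products of Jacobians and second derivatives of single steps are bounded by powers of $1/h$. There are $O(1/h)$ steps, so the chain rule gives $\|\ddot x_{n_0}\|\le h^{-K}$. □

**2.3. Global Statistics.** Fix $T>\tau_2$. Fix a finite union $S$ of compact intervals in $B_0\cap\{|s|\ge\rho/4\}$, and a compact neighborhood $S'\subset B_0$ of $S$. We work in one period, with $n_0\le n\le Th^{-1/3}$. Across the period $h$ varies by a factor $1+O(h)$, and we freeze its value in the following definitions:

$$r=h^{1/8},\qquad L=\lceil\log^2h\rceil,\qquad n_1=h^{-1/5},\qquad \eta_n=\frac{\sqrt{nh}}{r},\qquad H_n=\{\theta:|\theta-\pi|<\eta_n\}.$$

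Thus $\eta_n\le Ch^{5/24}$. The arcs $\frac12H_n$ and $2H_n$ have the same center as $H_n$.

An orbit from Lemma 2.5 is *admissible* as long as each of its moves is of one of two kinds:

- a single step with $\hat m\le3\rho/4$, and with $\hat m\le Cr$ if $n<n_1$;
- an excursion as in Lemma 2.4, with $n\ge n_1$, starting at least $L$ steps after the previous one.

On such an orbit $u=u^\dagger+o(1)$ and $\lambda_n\asymp nh$. The quantity $h\hat m^{5/4}\lambda^{-9/8}$ is $O(h^{1/32})$ before $n_1$ and $O(h^{1/10})$ afterward. Lemmas 2.3 and 2.4 therefore apply inductively to every move.

LEMMA 2.6. *On admissible orbits, $|\ddot\theta_n|\le h^{-K}\dot\theta_n^2$ between moves.*

*Proof.* Index the states $X_j=(x_j,h)$ by moves, and let $\mathcal D_{j,n}$ be the derivative of the map from $X_j$ to $X_n$. The norm of a cone vector is comparable with $|d\phi|$, up to powers of $h$. Since $\dot X_j$ is in the narrow cone, the vectors $\dot X_j\pm h^K\|\dot X_j\|e$ lie in the same half of the cone for every unit vector $e$.

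Nonzero cone vectors map to nonzero cone vectors, so $d\phi$ has the same sign on the two images. The average of those images is $\dot X_n$. Each therefore has $|d\phi|\le2|\dot\phi_n|$, and subtraction gives

$$\|\mathcal D_{j,n}\|\le h^{-K}\|\dot X_n\|/\|\dot X_j\|.$$

Single steps expand the angle and excursions are $L$ steps apart, so $\|\dot X_j\|\le h^{-K}\|\dot X_n\|$ for $j\le n$. By (2.7), $|2z+Q|\ge ch$, so each move has second derivative at most $h^{-K}$. If $X_*$ is the state at step $n_0$, the chain rule gives

$$\|\ddot X_n\|\le\|\mathcal D_{*,n}\|\,\|\ddot X_*\|+h^{-K}\sum_{j<n}\|\mathcal D_{j+1,n}\|\,\|\dot X_j\|^2\le h^{-K'}\|\dot X_n\|^2.$$

The first two derivatives of $\theta$ as a function of $X$ are also bounded by powers of $1/h$. This proves the lemma. □

We now fix this $K$, with $K\ge2$. To count visits to small arcs, we extend the angles across the parameters at which a jump has occurred.

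LEMMA 2.7. *Let $J$ be a compact parameter interval. Suppose that at step $k\ge n_0$ its states are in the funnel, with $u=u^\dagger+o(1)$, $\lambda\asymp kh$, and $m\le m^*$, and that their $\alpha$-derivatives are nonzero cone vectors. Assume $m^*\le Cr$ if $k<n_1$. Then there are strictly monotone Lipschitz functions $\Theta_j:J\to\mathbb R$, $k\le j\le k+2L$, such that:*

1. *$\Theta_j=\theta_j$ modulo $2\pi$ wherever $\Theta_i\notin\frac12H_i$ for all $k\le i<j$;*
2. *almost everywhere, $\dot\Theta_{j+1}/\dot\Theta_j\ge1.9$ and*
$$\Big|\log\frac{\dot\Theta_j}{2^{j-k}\dot\theta_k}\Big|\le C\big(m^*+Lr+\log(j/k)\big);$$
3. *$|\Theta_{j+1}-2\Theta_j|\le C(\sqrt{jh}+|\sin\Theta_j|/j)$.*

*Proof.* Let $\Theta_k$ be a lift of $\theta_k$. Given $\Theta_k,\dots,\Theta_j$, let $J_{j+1}$ be the set where each $\Theta_i$ avoids $\frac12H_i$. On this set (2.12) gives $\hat m_j\le C(0.6^{j-k}m^*+r)$.

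By (2.10), the small representative $e_j$ of $\theta_{j+1}-2\theta_j$ satisfies the bound in part 3 on $J_{j+1}$. On each component it is a Lipschitz function of $\Theta_j$, with constant

$$\epsilon_j=C(0.6^{j-k}m^*+r+1/j).$$

We claim that the $\Theta_j$-image of every gap between components contains the $\eta_j/2$-neighborhood of a multiple of $\pi$. A gap containing a newly removed point has this property by monotonicity. Older gaps retain it by part 3 at the preceding step, since $\sqrt{jh}=r\eta_j$ and $j\ge n_0$ is large.

If the image of a gap has length $\Lambda$, then $\Lambda\ge\eta_j$, and $|\sin\Theta_j|\le\Lambda$ at its endpoints. The values of $e_j$ at these endpoints differ by at most $C(r+1/j)\Lambda$.

Extend $e_j$ linearly in $\Theta_j$ across the gaps and by constants at the ends of $J$. Take $e_j=0$ if $J_{j+1}$ is empty. Truncate the extension above and below at the bound in part 3. It remains $C\epsilon_j$-Lipschitz and is unchanged on $J_{j+1}$. Set $\Theta_{j+1}=2\Theta_j+e_j$. Summing the $\epsilon_j$ gives part 2. □

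We use two counting facts. Suppose that a monotone function on an interval $I$ has an image of length $\Lambda$, and that its derivative varies by at most a factor $\Gamma$. The proportion of $I$ that it maps into an arc $A$, modulo $2\pi$, lies between

$$\Gamma^{-1}\Big(1-\frac{2\pi}\Lambda\Big)\frac{|A|}{2\pi}\qquad\text{and}\qquad\Gamma\Big(1+\frac{2\pi}\Lambda\Big)\frac{|A|}{2\pi}. \tag{2.14}$$

Next suppose, in Lemma 2.7, that $k\ge L$ and that $\dot\theta_k$ varies by a bounded factor. Let $I\subset J$ be an interval whose $\Theta_j$-image has length at least $cd$ and lies within $d$ of a multiple of $\pi$, where $d\ge c\sqrt{jh}$. Then for $n>j$ and every arc $A\subset2H_n$,

$$|I\cap\{\Theta_n\in A\}|\le C|A|\,|I|. \tag{2.15}$$

Indeed, part 3 keeps $\Theta_n(I)$ within $C2^{n-j}d$ of a multiple of $2\pi$. Either it misses $A$, or $2^{n-j}d\ge c$. In the second case its length is bounded below and (2.14) applies.

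*Proof of Theorem 2.1.*

*Step 1: pieces.* Cut the intervals of Lemma 2.5 into *pieces* whose $\theta$-images have length between $h^{K+1}/2$ and $h^{K+1}$. After each move, cut again any piece whose image has become too long.

A piece that is between moves *fires* at step $n$ if $\theta_n\in H_n$ at its midpoint. Its *amplitude* is the value of $\hat z_n$ there, possibly infinite. A firing is *exceptional* if $n<n_1$ or if there was a firing in the preceding $2L$ steps.

We retire a piece when it fires exceptionally, or when it fires with amplitude in

$$E'=(\mathbb R\cup\{\infty\})\setminus([-\rho/4,\rho/4]\cup S).$$

Any other firing piece makes a single step if its amplitude is at most $\rho/4$ in modulus, and an excursion otherwise. A piece that does not fire avoids $\frac12H_n$ and makes a single step.

Orbits in unretired pieces are admissible. Only an excursion can shorten an image, and only by a bounded factor, so all images have length at least $h^{K+2}$. By Lemma 2.6, $\dot\theta_n$ varies by a factor $1+O(h)$ on each piece.

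Between firings, $m$ decreases geometrically to $O(r)$. Since firings are $2L$ steps apart, (2.11) and Lemma 2.4 give

$$\lambda_n=nh(1+o(1))\qquad(n\ge n_1). \tag{2.16}$$

Let $\mathcal Q_n$ be the set of parameters that are unretired at step $n$ and have not fired in $[n-2L,n)$. Below, $A\subset2H_n$ is an arc with $|A|\ge h$.

*Step 2: an upper bound.* For $n\ge2L$, let $\mathcal J_n$ be the family of unretired pieces at step $n-L$ that have not fired in $[n-2L,n-L)$. They cover $\mathcal Q_n$ and have $m\le Cr$. Apply Lemma 2.7 to each. The $\Theta_n$-image has length at least $c2^Lh^{K+2}\ge1/h$, and $\Theta_n=\theta_n$ on $\mathcal Q_n$. By (2.14),

$$|\mathcal Q_n\cap\{\theta_n\in A\}|\le C|A|. \tag{2.17}$$

For $n<2L$, the same argument on the intervals of Lemma 2.5 gives (2.17) with $CL^C$ in place of $C$.

*Step 3: exceptional firings are negligible.* The firings before $n_1$ have total measure at most

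$$CL^C\sum_{n<n_1}\eta_n\le CL^Ch^{3/40}=o(1).$$

Every other exceptional firing follows, within $2L$ steps, a firing from some $\mathcal Q_n$, $n\ge n_1$, that did not cause retirement.

Cover the possible values of $\theta_n$ for this earlier firing by arcs $A$ of total length $O(\eta_n)$. Choose each arc at a distance $d\in[c\sqrt{nh},\eta_n]$ from $\pi$, with $cd\le|A|\le d/2$. Cover single steps and excursions separately. By (2.16), we can arrange that $|\hat z|\le\rho/2$ on arcs of the first kind and $\hat z\in S'$ on arcs of the second.

For $J\in\mathcal J_n$, the set $\{\Theta_n\in A\}$ is a union of intervals $I$. All but at most two cross $A$ completely. The incomplete ones, taken over all $A$ and $J$, have measure $O(h)$ for each $n$.

Suppose that a complete crossing $I$ meets $\mathcal Q_n$. Each earlier $\Theta_j$ varies on $I$ by at most $|A|/1.9<\eta_j/3$. Hence all of $I$ avoids $\frac12H_j$, and the extended angles on $I$ are the true angles.

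Make the move at step $n$ on all of $I$. By Lemma 2.3 or 2.4, the new angle has an image of length at least $cd$, lying within $Cd$ of $2\pi\mathbb Z$, and its derivative varies by a bounded factor. Apply Lemma 2.7 again, with $m^*=\rho$. By (2.15), the proportion of $I$ that fires again within $2L$ steps is $O(L\eta_n)$.

Summing over $I$, $A$, and $n$, the remaining exceptional firings have measure at most

$$C\sum_{n\le Th^{-1/3}}(L\eta_n^2+h)\le CLh^{1/12}=o(1).$$

Together with (2.17), this also shows that the measure that fires in any window of $2L$ steps is $o(1)$.

*Step 4: the firing rate.* We claim that, uniformly for $n\ge n_1$,

$$|\mathcal Q_n\cap\{\theta_n\in A\}|=\frac{|A|}{2\pi}\big(|\mathcal Q_n|+o(1)\big). \tag{2.18}$$

On each $J\in\mathcal J_n$, Lemma 2.7 and (2.14) show that $\{\Theta_n\in A\}$ has proportion $(1+o(1))|A|/(2\pi)$. We must remove the pieces that first fire at some $j\in[n-L,n)$. Their total measure is $o(1)$ by Step 3.

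If $j\le n-L/2$, the $\Theta_n$-image of such a piece has length at least $c2^{L/2}h^{K+2}\ge1$. By (2.14), these pieces contribute $o(|A|)$ in all.

If $j>n-L/2$, then $\Theta_j(J)$ has length at least $1/h$. The set $\{\Theta_j\in2H_j\}$ has proportion $O(\eta_j)$ in $J$, and its incomplete crossings have proportion $O(h\eta_j)$. Applying (2.15) to the complete crossings and summing over $j$ gives a contribution $O(L\eta_n|A|)=o(|A|)$. This proves (2.18).

*Step 5: the limit.* Let $a_n$ be the unretired measure. Then $|\mathcal Q_n|=a_n+o(1)$.

Let $\Sigma$ be a finite union of intervals bounded away from zero. We have $\tan\theta=\sqrt\lambda/\hat z$. By (2.16), firing with amplitude in $\Sigma$ lies between two conditions on $\theta_n$, each a finite union of arcs of total length $\sqrt{nh}\,(\mu(\Sigma)+o(1))$. By (2.18), the measure that fires from $\mathcal Q_n$ with such an amplitude is

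$$\frac{\sqrt{nh}}{2\pi}\big(\mu(\Sigma)a_n+o(1)\big). \tag{2.19}$$

Taking $\Sigma=E'$ gives

$$a_{n+1}=a_n-\frac{\sqrt{nh}}{2\pi}\big(\mu(E')a_n+o(1)\big)-\beta_n\qquad(n\ge n_1),$$

where $\beta_n\ge0$ and $\sum\beta_n=o(1)$ by Step 3. Since $\sum\sqrt{nh}=O(1)$, it follows that

$$a_n=a_{n_0}\exp\Big(-\frac{\mu(E')}{3\pi}(nh^{1/3})^{3/2}\Big)+o(1),\qquad a_{n_0}\ge1-\epsilon. \tag{2.20}$$

Unretired orbits stay in the funnel or within $o(1)$ of Newton orbits that converge to $v^\dagger$. For small $\rho$ they have not landed.

Let $\Sigma\subset B_j$, $j\ge1$, be a finite union of compact intervals. By Lemma 2.4 and smoothness of the step at $h=0$, a nonexceptional firing with amplitude $s\in\Sigma$ is followed, for any fixed number of steps, by the iterates $(u^\dagger,\gamma_k(s))+o(1)$. It therefore lands at $v^j$ within a bounded number of steps.

Sum (2.19) over $\tau_1<nh^{1/3}<\tau_2$, using (2.20). The estimates are uniform over the periods. Each period has length $O(h^2)$ on the $h$-axis, and $d\alpha/dh$ is constant on it up to a factor $1+O(h)$. We thus obtain lower bounds for the lower densities.

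Now let $\epsilon\to0$, let $\Sigma$ exhaust $B_j$, and enlarge $S$ so that $\mu(E')\to\mu(E)$. This proves (2.2) and (2.3).

If $B_0,\dots,B_M$ cover almost all of $\mathbb R$, then $\mu(E)=\sum_{j\ge1}\mu(B_j)$. The events in (2.2), for all $j$ and for the delay intervals $(0,\tau_1)$ and $(\tau_1,\tau_2)$, are disjoint from each other and from the event in (2.3). Their lower bounds sum to one, so each is a limit. Letting $\tau_2\to\infty$ gives the last assertion. □

*Proof of Corollary 2.2.* The orbits counted in Step 5 come arbitrarily close to $(u^\dagger,v^j)$ in a bounded number of steps, for small $h$. By (2.13), they then follow the solution from that point along any fixed compact arc. Choose an arc that ends in the interior of the given neighborhood, and let $\tau_2\to\infty$. □

**3. Examples.** In each example the sets $B_j$ can be found by hand.

**3.1. An S-shaped Constraint.** Let $V=1$, $f=u-1$, $g=u+v^2+v^3$, and $x_0=(-3/8,1/2)$. The solution reaches the fold $(0,0)$, where $\xi=\psi=1$ and

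$$\mathcal N(v)=v\,\frac{1+2v}{2+3v}.$$

For $v<-2/3$ the function $v^2+v^3$ is increasing and concave, so Newton's method converges to $-1$. For $v\ge-1/2$ the fraction lies in $[0,2/3)$, and the interval $(-2/3,-1/2)$ maps to positive values. Hence all but countably many $s>-2/3$ belong to $B_0$.

Thus $\mu(E)=\mu(B_1)=3/2$. The iteration lands at $-1$ for a set of time steps of density one, and its delay exceeds $t$ with density $\exp(-t^{3/2}/(2\pi))$. The destination is predictable here, although the delay is not.

**3.2. Two Steady States.** Let $V=1$, $f=u-1$, $g=u+v^2-v^4$, and $x_0=(-3/16,1/2)$. The steady states are $(1,\pm v^*)$, where $(v^*)^2=(1+\sqrt5)/2$. The solution again reaches the fold $(0,0)$, and

$$\mathcal N(v)=v\,\frac{1-3v^2}{2-4v^2}.$$

As $v^2$ increases from $0$ to $1/2$, the fraction decreases from $1/2$ to $-\infty$. It equals $-1$ at $v^2=3/7$.

Up to countable sets, the points with $s^2<3/7$ therefore belong to $B_0$. The others eventually reach $|v|>1/\sqrt2$, where concavity and monotonicity give convergence to $1$ or $-1$. By symmetry each basin has measure $\sqrt{7/3}$.

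Each root is thus selected with density $1/2$, and the delay exceeds $t$ with density

$$\exp\Big(-\frac{2\sqrt{7/3}}{3\pi}\,t^{3/2}\Big).$$

By Corollary 2.2, half of all small time steps lead into any prescribed neighborhood of $(1,v^*)$, and half into any prescribed neighborhood of $(1,-v^*)$.

Compare the parabolized system $u'=1-u$, $\varepsilon v'=-g$, with the same initial value and any $\varepsilon>0$. The interval $-2\le v\le1/\sqrt2$ is invariant, and $g(1,\cdot)$ changes sign there only at $-v^*$, from negative to positive. Its solution always tends to $(1,-v^*)$. The other steady state is unstable for this system, yet the DAE form of Ψtc selects it half of the time.

**3.3. Quadratic Constraints.** Let Assumption 2.1 hold with $N_2$ arbitrary and $g(u^\dagger,\cdot)$ a polynomial of degree two, as for power flow equations in rectangular coordinates. On the null line,

$$g=\tfrac12s^2g_{vv}(\xi,\xi),\qquad g_v\xi=s\,g_{vv}(\xi,\xi).$$

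Newton's method therefore maps $v^\dagger+s\xi$ to $v^\dagger+s\xi/2$ whenever it is defined. The determinant of $g_v$ on this line is a nonzero polynomial, so $E$ is countable.

By (2.3), for every $t$ and for a set of time steps of density one, the iteration runs for $th^{-1/3}$ steps past the fold without landing. This holds even when the constraint has other regular roots.

**4. Conclusion.** At a generic impasse point, reducing the initial time step need not make the outcome of Ψtc reproducible. When Newton's method resolves almost every point of the null line in the sense of Theorem 2.1, and $\mu(E)>0$, what converges is the distribution of the outcome. That distribution is given by the Newton basins of the frozen constraint, which take no account of the stability of the fast process that the constraint replaced. This is a cost to set against the efficiency of the DAE formulation reported in [4].

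The analysis does not cover damped or inexact steps. It also leaves open the order of the delay when $\mu(E)=0$, and the fate of jumps captured by attracting cycles of $\mathcal N$.
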